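# Optimal Resolution in Multi-Reference Alignment of 1/f Signals by Frequency Marching

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many noisy, randomly rotated copies of a periodic signal are needed to recover it up to a given frequency. Existing high-dimensional rates concern signals whose energy lies mostly in the top octaves, and at low noise they rely on estimators that are not known to be efficient. We treat signals with comparable energy in every octave. For every such power spectrum, we determine the sample complexity up to polylogarithmic factors, in terms of the $\chi^2$-information between one observation and its rotation. We then compute the resulting exponents. If the $k$-th Fourier coefficient has power $\alpha/k$, recovering $K$ frequencies takes $K^{1+\kappa(\alpha)+o(1)}$ samples, where the explicit function $\kappa$ decreases from $1$ to $0$ on $[0,2]$. A frequency marching algorithm attains this bound in nearly linear time without knowing the spectrum. The previous guarantee for these signals, obtained by bispectrum inversion, requires order $K^3\log K$ samples.

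## 1 Introduction

Multi-reference alignment (MRA) [1] is a basic model of learning from data that have undergone unknown transformations. Each sample is a randomly rotated copy of one signal plus Gaussian noise. The model is motivated by cryo-electron microscopy, where a central question is how the attainable *resolution* grows with the number of images.

In fixed dimension and at high noise $\sigma$, the sample complexity of a generic signal scales as $\sigma^6$ [2, 3]. This rate is attained by inverting the third moment, or bispectrum [4]. In high dimension, the cost of not knowing the rotations also depends on the bandwidth.

Two works are closest to ours. Romanov, Bendory and Ordentlich [5] study a white Gaussian signal of length $L$ with signal-to-noise ratio $\alpha\log L$. For $\alpha>2$ and small target error, an exponential-time search does as well as if the shifts were known. For $\alpha<1$, they prove a lower bound of order $L^{2-\alpha}$. Dou, Fan and Zhou [6] consider $K$ Fourier coefficients of magnitude about $k^{-\beta}$ with $\beta<1/2$. They obtain minimax rates at high noise through the bispectrum, and at low noise through maximum likelihood.

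These rates do not cover the boundary case $\beta=1/2$, in which every octave carries the same energy. This is the scaling observed in natural images [7]. At any constant noise level, the total signal-to-noise ratio of such a signal is of order $\log K$, where the high-noise theory is no longer sharp. The bispectrum guarantee [6, Theorem 4.1] applies, but requires order $K^3\log K$ samples. With known rotations, about $K$ samples would suffice.

In practice, one softly aligns the samples to a current estimate [8] and gradually raises the resolution, a strategy called frequency marching [9]. A fast approximation to the likelihood approach at low signal-to-noise ratio was recently proposed in [10]. We know of no earlier proof that a method of this kind has the optimal dependence on resolution. We determine that dependence and give a marching algorithm that attains it.

**Contribution**

- We characterize the sample complexity of reaching a given resolution, for every spectrum with comparable energy per octave (Theorems 5.1 and 5.3), and compute its exponent (Theorem 6.1).
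- We give a nearly linear-time algorithm (Theorem 4.3) that attains the minimax exponent for $\beta=1/2$ at every constant noise level (Corollary 6.3).

## 2 Background

### 2.1 Multi-reference alignment

We identify $\mathbb C^K$ with $\mathbb R^{2K}$ and write $\langle a,b\rangle=\operatorname{Re}\sum_k\bar a_kb_k$. Rotations act by $(R_t\theta)_k=e^{ikt}\theta_k$. We observe $n$ independent copies of
$$y=R_\varphi\theta+z,\qquad \varphi\sim\mathrm{Unif}[-\pi,\pi),\quad z\sim\mathcal N(0,I_{2K}),$$
with $\varphi$ and $z$ independent. Other noise levels reduce to this one by scaling.

The law of $y$ is $P_\theta$. We write $\theta_k=r_ku_k$ with $r_k\ge0$ and $|u_k|=1$, and $\theta_{\le M}$ for the first $M$ coordinates. Integrals over the circle use the uniform probability measure.

### 2.2 Gaussian mixtures

The divergence of a Gaussian mixture from a single Gaussian depends only on the inner products of its means.

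**Lemma 2.1** (Ingster and Suslina [11]). *Let $P$ be the law of $v+z$, where $v$ is bounded and independent of $z\sim\mathcal N(0,I)$. If $v'$ is an independent copy of $v$, then*
$$\mathrm{KL}(P\,\|\,\mathcal N(0,I))\le\chi^2(P\,\|\,\mathcal N(0,I))=\mathbb E\,e^{\langle v,v'\rangle}-1 .$$

Schuchardt and Kalinin [12] use the corresponding Gram-matrix formula at all integer Rényi orders. We need only order two. We also use a comparison inequality.

**Lemma 2.2** (Kahane [13]). *Let $X,X'$ be centered Gaussian processes with piecewise continuous paths on a finite union of arcs $T$. Put $S_X=\int_Te^{X(t)-\operatorname{Var}X(t)/2}dt$. If $\operatorname{Cov}X\le\operatorname{Cov}X'+c$ pointwise, with $c\ge0$, then $\mathbb E[1/S_X]\le e^c\,\mathbb E[1/S_{X'}]$.*

This is Kahane's convexity inequality for the function $1/s$, applied after adding an independent $\mathcal N(0,c)$ variable to $X'$.

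## 3 Problem statement

Fix an integer $\Gamma\ge\max\{C_0,1+\log K\}$, where $C_0$ is a large absolute constant. The letters $C,c$ denote positive absolute constants, and $a\lesssim b$ means $a\le\Gamma^Cb$. In the cases of interest, $\Gamma$ is polylogarithmic in $K$.

**Definition 3.1.** A signal is *admissible* if $\Gamma^{-1}\le kr_k^2\le\Gamma$ for all $k\le K$. In particular, $\|\theta\|\le\Gamma$.

**Definition 3.2.** Let $I_m$ be the set of integers in $(m/2,m]$. An estimate with phases $\hat u_k$ has correlation
$$\operatorname{Corr}_m(\hat\theta,\theta)=\max_t\frac1{|I_m|}\operatorname{Re}\sum_{k\in I_m}\overline{\hat u_k}\,u_ke^{ikt}$$
at resolution $m$. For given magnitudes, $n^*(m)$ is the least $n\ge1$ such that some estimator attains $\operatorname{Corr}_m\ge1/2$ with probability at least $1/2$ for every choice of phases.

Our goal is to express $n^*(m)$ through a single observation of a *known* signal. For a template $\vartheta\in\mathbb C^M$, define the posterior of the rotation, its Fourier coefficients, and their power:
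$$\pi^\vartheta(t\mid y)\propto e^{\langle R_t\vartheta,y\rangle},\qquad \mu_k^\vartheta(y)=\int e^{ikt}\pi^\vartheta(t\mid y)\,dt,\qquad p_k(\vartheta)=\mathbb E_\vartheta|\mu^\vartheta_k|^2\quad(k\in\mathbb Z).$$

**Definition 3.3.** For $\vartheta=\theta_{\le M}$, let
$$W(M)=\mathbb E_\vartheta\int\pi^\vartheta(t\mid y)^2dt,\qquad N(M)=\frac{M^2}{W(M)} .$$

Thus $W(M)-1\ge0$ is the $\chi^2$-information between $\varphi$ and $y_{\le M}$.

**Lemma 3.4.** *The quantities $p_k$ and $W$ depend only on the magnitudes and are nondecreasing in each of them. Let $\vartheta=\theta_{\le M}$. The difference of two independent posterior draws, averaged over $y$, has density*
$$g_M(t)=\sum_{k\in\mathbb Z}p_k(\vartheta)e^{ikt}\le g_M(0)=W(M).$$
*With $\Delta(t)=\langle R_t\vartheta-\vartheta,z\rangle$ on the full circle,*
$$g_M(t)=\mathbb E\big[e^{\Delta(t)-\operatorname{Var}\Delta(t)/2}/S_\Delta\big],\qquad W(M)=\mathbb E[1/S_\Delta].\tag{1}$$

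The difficulty is that the octaves interact. An algorithm passes through $\log m$ of them, so even constant-factor error growth per octave would change the exponent. A lower bound must account for frequencies above $m$, which can help to align the samples.

## 4 Frequency marching estimator

We first separate alignment from estimation by the standard device of Gaussian noise splitting. Put $\eta=\Gamma^{-8}$, draw a fresh standard Gaussian $\tilde z$, and set
$$y'=e^{-\eta}y+(1-e^{-2\eta})^{1/2}\tilde z,\qquad y''=y-e^{-\eta}(1-e^{-2\eta})^{-1/2}\tilde z .$$
Given $\varphi$, these vectors are independent. The first has mean $e^{-\eta}R_\varphi\theta$ and standard noise. The second has mean $R_\varphi\theta$ and noise variance $\lesssim1$ per coordinate.

**Aligning with an inexact template.** The power $p_k$ can be polynomially small, so we need a perturbation bound that is relative to $p_k$.

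**Lemma 4.1.** *Let $\|\vartheta\|\le2\Gamma$ and $p=p_k(\vartheta)\ge e^{-\Gamma^2}$.*

*(a) We have $p_k(e^{-\eta}\vartheta)\ge p/12$.*

*(b) Suppose $\theta_l=e^{\delta_l}\vartheta_l$ for complex $\delta_l$ with $|\delta_l|\le\delta\le\eta$. Then both $\mathbb E_\theta[\overline{\mu_k^\vartheta}e^{ik\varphi}]$ and $\mathbb E_\theta|\mu_k^\vartheta|^2$ are within $\Gamma^{13}\delta p$ of $p$.*

**Reaching the next octave.** The posterior carries information about every frequency up to twice the bandwidth of the template.

**Lemma 4.2.** *For admissible $\theta$ and $1\le M\le K$, we have $W(M)\lesssim M$, and $p_k(\theta_{\le M})\gtrsim W(M)/M$ for all $0\le k\le2M$.*

**Removing the inherited error.** An aligned average therefore estimates the next octave, but it inherits an amplified error from the template. We measure this error with a second aligned statistic and cancel it to first order.

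In the algorithm, $\widehat{\mathbb E}$ denotes a median of means with $C\Gamma$ groups, applied to real and imaginary parts. The samples are divided into $2\lceil\log_2m\rceil+1$ equal batches.

> **Algorithm 1: Frequency marching with correction**
>
> On one batch, set $\hat r_1=(\widehat{\mathbb E}|y_1|^2-2)_+^{1/2}$. Set $\hat\theta_1=\hat r_1$ and $M=1$.
>
> While $M<m$, let $M'=\min\{2M,m\}$ and do the following.
>
> 1. For each sample and each $1\le j\le M'$, let $h_j=\overline{\mu_j^{\vartheta}(y'_{\le M})}$, where $\vartheta=e^{-\eta}\hat\theta$.
> 2. On a fresh batch, set $\hat q_j=\widehat{\mathbb E}|h_j|^2$ and $\tilde\theta_j=\widehat{\mathbb E}[h_jy_j'']/\hat q_j$.
> 3. On another fresh batch, with $X_l=y''_l/\tilde\theta_l$, compute for $2\le k\le M'$
> $$\hat B_k=\widehat{\mathbb E}\Big[\frac{X_k}{k-1}\sum_{j=1}^{k-1}\frac{h_j}{\hat q_j}\overline{X_{k-j}}\Big].$$
> 4. Set $\hat e_1=\log(\hat r_1/|\tilde\theta_1|)$ and, for $k\ge2$, $\hat e_k=\hat B_k-1+\frac{2i}{k-1}\sum_{j<k}\operatorname{Im}\hat e_j$.
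> 5. Set $\hat\theta_k=\exp(\hat e_k)\tilde\theta_k$ for $k\le M'$, and $M=M'$.

**Theorem 4.3.** *Let $\theta$ be admissible, $m\le K$ and $\varepsilon\in(0,1)$. If*
$$n\ge\Gamma^C\varepsilon^{-2}\max_{M\le m}N(M),$$
*then with probability at least $1-e^{-\Gamma}$ the output of Algorithm 1 satisfies*
$$\min_\tau\max_{k\le m}\frac{|\hat\theta_k-e^{ik\tau}\theta_k|}{|\theta_k|}\le\varepsilon .$$

The algorithm is given $\Gamma$ and $m$, but not the magnitudes.

**Complexity.** Each posterior is the normalized exponential of a trigonometric polynomial of degree $M$. With high probability, all these polynomials are bounded by $\mathrm{poly}(\Gamma,\log n)$. Truncating the exponential series and applying the FFT gives all $h_j$ to the negligible error $e^{-\Gamma^3}/n$, using $M\cdot\mathrm{poly}(\Gamma,\log n)$ operations per sample. The sum in step 3 is a convolution. The total cost is $nm\cdot\mathrm{poly}(\Gamma,\log n)$ arithmetic operations.

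## 5 Information-theoretic limits

### 5.1 Lower bound

Revealing the frequencies above $m$ to the estimator can give away too much. We instead argue downward from the top octave. Once the higher octaves are shown to be unlearnable, two posterior draws of them are nearly orthogonal at every rotation. Lemma 2.1 then shows that they contribute little information to the octave below.

**Theorem 5.1.** *Fix admissible magnitudes, and let the phases be independent and uniform. If*
$$1\le n\le\Gamma^{-C}\min_{m\le M\le K}N(M),$$
*then every estimator, even one that knows the magnitudes, has $\operatorname{Corr}_m\le2\Gamma^{-3}$ with probability at least $1-e^{-\Gamma^3}$.*

### 5.2 Matching upper bound

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Aligned statistics also give a global separation bound.

**Lemma 5.2.** *Let $\Gamma m\le M\le K$, and let $\theta,\theta'\in\mathbb C^M$ have the same admissible magnitudes. If $\operatorname{Corr}_m(\theta',\theta)<1-3/\Gamma$, then $H^2(P_\theta,P_{\theta'})\gtrsim W(M)/M$.*

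**Theorem 5.3.** *For all admissible magnitudes and all $m\le K/\Gamma$,*
$$\Gamma^{-C}\min_{m\le M\le K}\frac{M^2}{W(M)}\ \le\ n^*(m)\ \le\ \Gamma^{C}\min_{m\le M\le K}\frac{M^2}{W(M)} .$$

## 6 Explicit exponents

Let $\alpha:[0,1]\to(0,\infty)$ be a fixed Lipschitz profile, and suppose that
$$r_k^2=\frac{\alpha(\log k/\log K)}{k}.$$
For large $K$, such signals are admissible with $\Gamma=\lceil1+\log K\rceil$. Let $A(x)=\int_0^x\alpha$, and let $\hat A_x$ be the least concave majorant of $A$ on $[0,x]$. Define
$$\kappa(a)=\begin{cases}1-a,&a\le2/3,\\ (2-a)^2/(8a),&2/3\le a\le2,\\0,&a\ge2,\end{cases}\qquad \psi(x)=x+\int_0^x\kappa\big(\hat A_x'(s)\big)\,ds .$$

**Theorem 6.1.** *As $K\to\infty$, we have $N(\lfloor K^x\rfloor)=K^{\psi(x)+o(1)}$ uniformly in $x\in[0,1]$.*

The proof compares (1) with a generalized random energy model, for which concave majorants are a familiar tool [14]. The large-deviation calculation behind $\kappa$ also appears in sparse mixture detection [15].

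**Corollary 6.2.** *For $x\in(0,1)$,*
$$n^*(\lfloor K^x\rfloor)=K^{\min_{x\le x'\le1}\psi(x')+o(1)} .$$
*Algorithm 1 reaches this resolution with $K^{\max_{x'\le x}\psi(x')+o(1)}$ samples. If $\alpha$ is nonincreasing, both exponents equal $x+\int_0^x\kappa(\alpha(s))\,ds$.*

**Corollary 6.3.** *Fix constants $0<\alpha\le\bar\alpha$ and $\varepsilon\in(0,1/2]$. Over the class $\alpha/k\le|\theta_k|^2\le\bar\alpha/k$, the minimax number of samples needed to recover all $K$ coefficients to relative error $\varepsilon$, up to a rotation and with probability at least $1/2$, is $K^{1+\kappa(\alpha)+o(1)}$. Algorithm 1 attains it.*

| Signal strength | Optimal exponent of $K$ | Bispectrum guarantee [6] |
|---|---|---|
| $\alpha\le2/3$ | $2-\alpha$ | $3$ |
| $2/3\le\alpha\le2$ | $(2+\alpha)^2/(8\alpha)$ | $3$ |
| $\alpha\ge2$ | $1$ | $3$ |

The first row has the same form as the lower bound of [5] for white signals, and the value $\alpha=2$ is also their threshold.

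**Non-monotone exponents.** If the energy per octave increases, $\psi$ need not be monotone. For $\alpha(x)=0.01+20x^9$, we get $\psi(0.7)\approx1.34$ and $\psi(1)=1$. Resolution $K^{0.7}$ is then attainable from $K^{1+o(1)}$ samples. By Theorem 5.1 applied to the truncated signal, an estimator that discards the higher frequencies needs about $K^{1.34}$.

## 7 Conclusion

For signals with comparable energy per octave, the sample complexity of MRA is governed by the single-observation quantity $M^2/W(M)$. For $1/f$ signals, this gives a power law between resolution and sample size whose exponent depends on the noise level. Frequency marching with one correction per octave attains that law.

**Limitations and future work.** Our general bounds lose powers of $\Gamma$, which we have not optimized. Admissibility excludes flat spectra and faster power-law decay unless $\Gamma$ is polynomially large. When $\psi$ is not monotone, Algorithm 1 may miss the optimal exponent. The estimator that attains it uses exhaustive search and known magnitudes, and we do not know whether this is necessary. Three-dimensional rotations and tomographic projections are not treated.

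## A Proofs for Sections 3 and 4

We repeatedly use the following bound. Suppose that at most $3R$ complex variables $\xi_l$ are uncorrelated, with $|\mathbb E\xi_l|\le2$ and $\operatorname{Var}\xi_l\lesssim R$. Applying Cauchy–Schwarz to the mean gives, for fixed coefficients $b_l$,
$$\mathbb E\Big|\sum_lb_l\xi_l\Big|^2\lesssim R\sum_l|b_l|^2.\tag{2}$$
We apply this conditionally on $(\varphi,y')$ to rescaled coordinates of $y''$.

### A.1 Proof of Lemma 3.4

Multiplying a coordinate by a unit complex number commutes with $R_t$ and preserves the noise, so the phases are irrelevant. For $s\in[0,1]$, replacing $y_l$ by $sy_l+\sqrt{1-s^2}\tilde z_l$ simulates the signal in which $\theta_l$ is replaced by $s\theta_l$. Conditional Jensen shows that this cannot increase $p_k$. Parseval's identity gives $W=\sum_kp_k$ and the Fourier series of $g_M$.

Since $\pi^\vartheta$ is the conditional density of $\varphi$, we have $g_M(t)=\mathbb E\,\pi^\vartheta(\varphi+t\mid y)$. By rotation equivariance, we may set $\varphi=0$. Then
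$$\frac{\pi^\vartheta(t\mid y)}{\pi^\vartheta(0\mid y)}=e^{\langle R_t\vartheta-\vartheta,\vartheta+z\rangle}=e^{\Delta(t)-\operatorname{Var}\Delta(t)/2}.$$
Integrating over $t$ gives $\pi^\vartheta(0\mid y)=1/S_\Delta$, and (1) follows. ∎

### A.2 Proof of Lemma 4.1

We prove (a) under the weaker assumption $\|\vartheta\|\le3\Gamma$. By equivariance, the two quantities in (b) are
$$f_1(\theta)=\mathbb E\,\overline{\mu_k^\vartheta(\theta+z)},\qquad f_2(\theta)=\mathbb E|\mu_k^\vartheta(\theta+z)|^2.$$
Both equal $p$ at $\theta=\vartheta$. Consider a curve $\theta(\lambda)_l=e^{\lambda\omega_l}\vartheta_l$, where $\lambda\in[0,1]$ and $|\omega_l|\le\Gamma^{-3}$.

**Size.** Along the curve, $\|\theta(\lambda)-\vartheta\|\le1/(10\Gamma)$. The likelihood ratio of $\mathcal N(\theta(\lambda),I)$ to $\mathcal N(\vartheta,I)$ therefore exceeds $2$ with probability at most $e^{-\Gamma^2}$ under the former law. Since $|\mu_k^\vartheta|\le1$, this gives $f_2(\theta(\lambda))\le3p$. Moreover, $f_1(\theta)=\mathbb E_\theta[\overline{\mu_k^\vartheta}\mu_k^\theta]$, so
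$$|f_1(\theta(\lambda))|^2\le3p\cdot p_k(\theta(\lambda)).\tag{3}$$

**Derivative.** Let $F(\lambda)$ be $f_1(\theta(\lambda))$ or $f_2(\theta(\lambda))$. The Gaussian convolution of a function bounded by $1$ is entire, with modulus at most $e^{\|b\|^2/2}$ at $a+ib$. The real coordinates of $\theta(\lambda)$ extend to entire functions of $\lambda$. For complex $|\lambda|\le4$, the extended vector is within $8\Gamma^{-3}\|\vartheta\|\le1$ of $\vartheta$. Hence $|F|\le2$ on that disc, and the $j$-th Taylor coefficient of $F$ has modulus at most $2\cdot4^{-j}$.

The Taylor polynomial $Q$ of degree $d=2\Gamma^2$ thus satisfies $|F-Q|\le p$ and $|F'-Q'|\le p$ on $[0,1]$. Markov's polynomial inequality states that $\max_{[0,1]}|Q'|\le2d^2\max_{[0,1]}|Q|$. Consequently,
$$\max_{[0,1]}|F'|\le9\Gamma^4\big(\max_{[0,1]}|F|+p\big).\tag{4}$$

**Part (a).** Take $\omega_l=-\Gamma^{-3}$. By (3) and monotonicity, $|f_1|\le\sqrt3\,p$ along the curve. By (4), $|f_1|\ge p/2$ at $\lambda=\Gamma^{-5}$, where $\theta(\lambda)=e^{-\eta}\vartheta$. Now (3) gives $p_k(e^{-\eta}\vartheta)\ge p/12$.

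**Part (b).** Applying (a) to $e^\eta\vartheta$ gives $p_k(e^\eta\vartheta)\le12p$. Take $\omega_l=\eta\delta_l/\delta$. By monotonicity and (3), both $|f_1|$ and $f_2$ are at most $6p$ along the curve. Integrating (4) up to $\lambda=\delta/\eta$ bounds their change by $63\Gamma^{12}\delta p\le\Gamma^{13}\delta p$. ∎

### A.3 Proof of Lemma 4.2

Write $p_j=p_j(\theta_{\le M})$ and $W=W(M)$.

**Mass at low frequencies.** We have $\operatorname{Var}\Delta(t)\le\Gamma^2\min\{4,M^2t^2\}$. Jensen's inequality gives $\mathbb ES_\Delta^{-2}\le e^{12\Gamma^2}$. For $|t|\le t_0:=1/(20\Gamma^2M)$, the event $\Delta(t)<-1/2$ has probability at most $e^{-50\Gamma^2}$. By Cauchy–Schwarz, it contributes at most $1/2\le W/2$ to $\mathbb E[1/S_\Delta]$. Hence (1) gives $g_M(t)\ge W/4$ for these $t$.

The Fejér kernel of degree $M$ is nonnegative, and is at least $M/2$ on $[-t_0,t_0]$. Integrating it against $g_M$ and using $p_{-j}=p_j$ yields
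$$\sum_{j=0}^Mp_j\ge cW/\Gamma^2.\tag{5}$$
Since $p_j\le1$, this proves $W\lesssim M$.

**Spreading the mass.** Let $\mu'_j$ and $p'_j$ refer to the template $e^{-\eta}\theta_{\le M}$. Put $\xi_0=1$, and for $1\le l\le M$ put $\xi_l=y''_l/\theta_l$ and $\xi_{-l}=\bar\xi_l$. Given $(\varphi,y')$, these variables are uncorrelated, with means $e^{il\varphi}$ and variances $\lesssim M$. Define
$$T=\sum_{|l|\le M}\xi_l\,\mu'_{k-l}(y'_{\le M}),\qquad V=\sum_{|l|\le M}p'_{k-l}.$$
Then $\mathbb E[\bar Te^{ik\varphi}]=V$, and $\mathbb E|T|^2\lesssim MV$ by (2). Since $T$ is a randomized function of $y_{\le M}$, Cauchy–Schwarz gives $V^2\le p_k\mathbb E|T|^2$. Together with Lemma 4.1(a), this shows
$$p_k\gtrsim\frac1M\sum_{|j-k|\le M}\big(p_j-e^{-\Gamma^2}\big)_+ .$$

The subtracted terms are negligible, because $W\ge1$ and $M\le e^\Gamma$. For $0\le k\le M$, the claim follows from (5). For $M<k\le3M/2$, the sum contains all $j\in[M/2,M]$, for which the claim is now known. For $3M/2<k\le2M$, it contains all $j\in[M,3M/2]$. Each of these ranges contains at least $M/2$ integers. ∎

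### A.4 Proof of Theorem 4.3

Put $\delta=\varepsilon\Gamma^{-30}$ and $\nu=\delta/\Gamma$. A median of means of $n'$ variables with variance $V$ has error at most $C\sqrt{V\Gamma/n'}$, except with probability $e^{-3\Gamma}$. We apply this conditionally on earlier batches. There are at most $10K$ estimates, so the total failure probability is at most $e^{-\Gamma}$.

We prove by induction that, for some $\tau$,
$$e^{il\tau}\theta_l=e^{\delta_l}\hat\theta_l,\qquad|\delta_l|\le\delta\quad(l\le M).\tag{6}$$
At $M=m$, this implies the theorem. Since $\operatorname{Var}|y_1|^2\lesssim1$, $r_1\gtrsim1$ and $N(1)\gtrsim1$, the initialization gives $|\log(\hat r_1/r_1)|\le\delta/4$. This proves (6) for $M=1$.

Now assume (6). Rotating $\theta$ does not change the law of fresh samples, so we may take $\tau=0$.

**Rough estimate.** Let $p_j=p_j(e^{-\eta}\hat\theta)$. Monotonicity, two applications of Lemma 4.1(a), and Lemma 4.2 give $p_j\gtrsim W(M)/M$ for $j\le M'$. By Lemma 4.1(b), both $c_j:=\mathbb E[h_je^{ij\varphi}]$ and $\mathbb E|h_j|^2$ equal $p_j(1+O(\Gamma^{13}\delta))$.

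The variable $h_jy''_j$ has mean $c_j\theta_j$ and second moment $\lesssim p_j$. Its variance divided by its squared mean modulus is therefore $\lesssim M/p_j\lesssim N(M)$. The same holds for $|h_j|^2$, because $|h_j|\le1$. Both estimates in step 2 thus have relative error at most $\nu$. It follows that
$$\theta_j=\exp(e_j)\tilde\theta_j\ \text{ with }\ |e_j|=O(\Gamma^{13}\delta),\qquad \frac{c_j}{\hat q_j}=(1+O(\nu))\exp(-e_j).$$

**Measuring the error.** Given $\varphi$, the variable $X_k$ in step 3 is independent of the sum that it multiplies, and its conditional second moment is $\lesssim k$. By (2), the statistic in step 3 has second moment
$$\lesssim\frac{k}{(k-1)^2}\cdot k\sum_{j<k}\frac1{p_j}\lesssim N(M).$$
Hence $\hat B_k$ is within $\nu$ of the mean of that statistic, which is
$$\frac1{k-1}\sum_{j<k}(1+O(\nu))\exp\big(e_k+\overline{e_{k-j}}-e_j\big)=1+e_k-\frac{2i}{k-1}\sum_{j<k}\operatorname{Im}e_j+O(\nu+\Gamma^{26}\delta^2).$$
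The remainder is $O(\delta/\Gamma)$. Put $b_k=\operatorname{Im}(e_k-\hat e_k)$. Comparing with step 4 gives $|\operatorname{Re}(e_k-\hat e_k)|\le\delta/4$ for all $k\ge1$, and
$$b_k=\frac2{k-1}\sum_{j<k}b_j+d_k,\qquad|d_k|\le\delta/4\quad(k\ge2).$$

**Solving the recurrence.** This is the Quicksort recurrence. Put $s_k=\frac1{k(k+1)}\sum_{j\le k}b_j$. Then
$$s_k=s_{k-1}+\frac{d_k}{k(k+1)},\qquad\text{so}\qquad|s_k-s_{M'}|\le\frac{\delta}{4(k+1)} .$$
We have $b_1=2s_1$ and $b_k=2ks_{k-1}+d_k$ for $k\ge2$. Hence $|b_k-2ks_{M'}|\le3\delta/4$ for all $k\le M'$. The linear term $2ks_{M'}$ is a rotation, so (6) holds at $M'$. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

Let $C_*$ denote the exponent in the hypothesis, to be chosen large. Set $M_0=\lfloor m/2\rfloor$, $M_1=m$, and $M_j=\min\{2M_{j-1},K\}$ until $M_J=K$. Let $D_j$ be the set of integers in $(M_{j-1},M_j]$. Since $N(M)\le M^2$, for $j\ge1$ we have
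$$M_j\ge\Gamma^{C_*/2},\qquad n\le\Gamma^{-C_*}M_j^2,\qquad r_k^2\le3\Gamma/M_j\le1\quad(k\in D_j).$$
Also $J\le2\Gamma$. Write $Y=(y^1,\dots,y^n)$.

**Claim $j$.** *Let $(b_k)_{k\in D_j}$ be any randomized function of $(Y,\theta_{\le M_{j-1}})$ with $|b_k|\le1$. Then*
$$\Pr\Big[\sup_t\Big|\sum_{k\in D_j}b_ku_ke^{ikt}\Big|>\Gamma^{-3}M_j\Big]\le e^{-\Gamma^3}.$$

Claim 1 implies the theorem. We prove Claim $j$ assuming the claims with larger index. Write $M=M_j$, $M^-=M_{j-1}$, $W=W(M)$ and $p_k=p_k(\theta_{\le M})$. With $f$ denoting conditional densities, define
$$\iota=\log\frac{f(Y\mid\theta_{\le M})}{f(Y\mid\theta_{\le M^-})}.$$

**Step 1: the mean of $\iota$.** The mean is a conditional mutual information. It can only increase if we replace the denominator by another density that depends only on $\theta_{\le M^-}$. We use the law of $n$ samples from the zero-padded signal $(\theta_{\le M^-},0)$. We apply the chain rule over samples. Within a sample, we reveal the coordinates up to $M$ one at a time, and then all remaining coordinates together.

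Coordinates up to $M^-$ contribute nothing. By Lemmas 2.1 and 3.4, a coordinate $k\in D_j$ contributes at most
$$\int\big(e^{r_k^2\cos kt}-1\big)g_{k-1}(t)\,dt\le r_k^2p_k+r_k^4 .$$
Here we used $e^s-1\le s+s^2$ for $|s|\le1$, and monotonicity of $p_k$. The sum over $D_j$ is $\lesssim W/M$.

Now consider $y^i_{>M}$. Given $(\theta_{\le M},y^1,\dots,y^{i-1},y^i_{\le M})$, the variables $\varphi_i$ and $\theta_{>M}$ are independent. Let $\theta'$ be a posterior draw given $(\theta_{\le M},y^1,\dots,y^{i-1})$. Lemma 2.1, averaged over $y^i_{\le M}$, bounds the contribution by
$$\mathbb E\int\big(e^{G(t)}-1\big)g_M(t)\,dt,\qquad G(t)=\operatorname{Re}\sum_{k>M}r_k^2\,\overline{u'_k}\,u_ke^{ikt}.$$

For each $l>j$, apply Claim $l$ with $b_k=r_k^2\overline{u'_k}M_l/(3\Gamma)$. Except with probability $2\Gamma e^{-\Gamma^3}$, we get $\sup|G|\le3J\Gamma^{-2}\le1$. On that event, the integral is at most
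$$\int Gg_M+W\int G^2\le\sum_{k>M}r_k^2p_k+W\sum_{k>M}r_k^4\lesssim\frac WM .$$
The integral is always at most $e^{\Gamma^2}$, so the exceptional event contributes at most $1/K$. Summing over the samples gives $\mathbb E\iota\lesssim nW/M=nM/N(M)$. For large $C_*$, this means $\mathbb E\iota\le\Gamma^{-7}M/2$.

**Step 2: concentration.** Fix $\theta$, and divide both densities in $\iota$ by the standard Gaussian density. Each becomes a constant times an average of terms $\exp\sum_i\langle v_i,y^i\rangle$ with $\|v_i\|\le\Gamma$. So $\iota$ is $2\Gamma$-Lipschitz in each sample, and changing one rotation changes it by at most $4\Gamma^2$.

Gaussian concentration and McDiarmid's inequality show that, given $\theta$, $\iota$ is sub-Gaussian with variance proxy $8\Gamma^4n$. Its conditional mean does not depend on $\theta$, because coordinatewise multiplication by unit complex numbers preserves the prior and the noise. Therefore
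$$\Pr[\iota>\Gamma^{-7}M]\le\exp(-c\Gamma^{-18}M^2/n)\le e^{-\Gamma^3}/2 .$$

**Step 3: change of measure.** The joint law of $(\theta_{\le M},Y)$ has density $e^\iota$ with respect to the law under which $(u_k)_{k\in D_j}$ is independent of $(\theta_{\le M^-},Y)$. Under the latter law, apply Hoeffding's inequality on a grid of $7\Gamma^3M$ angles. The sum in the claim is $M^2$-Lipschitz in $t$, so the event in the claim has probability at most $28\Gamma^3M\exp(-\Gamma^{-6}M/16)$ under that law.

Its true probability is thus at most
$$e^{-\Gamma^3}/2+28\Gamma^3M\exp\big(\Gamma^{-7}M-\Gamma^{-6}M/16\big)\le e^{-\Gamma^3}.\qquad∎$$

### B.2 Proof of Lemma 5.2

Let $R=\Gamma m$, $\vartheta=e^{-\eta}\theta$ and $p=\min_{1\le k\le R}p_k(\vartheta)$. Lemmas 4.1(a) and 4.2 give $p\gtrsim W(M)/M$. For $k\le R$, define
$$h_k=\frac{p}{p_k(\vartheta)}\overline{\mu_k^\vartheta(y')},\qquad\xi_k=\frac{y''_k}{\theta_k},\qquad w_k=\frac{\theta'_k}{\theta_k},\qquad c_k=\mathbb E_{\theta'}[h_ke^{ik\varphi}].$$
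Then $|h_k|\le1$, $|w_k|=1$, $\mathbb E_\theta[h_ke^{ik\varphi}]=p$ and $\mathbb E_\theta|h_k|^2\le p$.

Suppose that $H^2:=H^2(P_\theta,P_{\theta'})\le\gamma^2p$ for some $\gamma\le1$. Then $\mathbb E_{\theta'}|h_k|^2\le2p+2H^2\le4p$. By Cauchy–Schwarz, every statistic $T$ of $(y,\tilde z)$ satisfies
$$|\mathbb E_\theta T-\mathbb E_{\theta'}T|^2\le2H^2\big(\mathbb E_\theta|T|^2+\mathbb E_{\theta'}|T|^2\big).\tag{7}$$

First take $T=R^{-1}\sum_{k\le R}b_kh_k\xi_k$ with $|b_k|=1$. By (2), its second moment is $\lesssim p$ under both laws. Optimizing over the $b_k$ in (7) gives
$$\frac1R\sum_{k\le R}|p-c_kw_k|\lesssim\gamma p.\tag{8}$$

Next let $L$ be the set of integers in $(m,R-m]$, and let $T$ be the average of $h_{k+l}\xi_k\xi_l$ over $(k,l)\in I_m\times L$. The two index sets are disjoint. Applying (2) twice shows that the second moment of $T$ is $\lesssim R^2p/(|I_m||L|)\lesssim p$ under both laws. Its two means are $p$ and the average of $c_{k+l}w_kw_l$. By (7) and (8),
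$$\Big|1-\frac1{|I_m||L|}\sum_{k\in I_m,\,l\in L}w_kw_l\overline{w_{k+l}}\Big|\lesssim\gamma.\tag{9}$$

We finish with the Fourier argument from linearity testing [16]. Put $F(t)=\sum_{l\in L}w_le^{ilt}$. For $k\le m$, the integral $\int e^{ikt}|F|^2$ differs from $\sum_{l\in L}w_l\overline{w_{k+l}}$ by at most $m$. Also, $|F|^2/|L|$ is a probability density. The real part of the average in (9) is therefore at most $\operatorname{Corr}_m(\theta',\theta)+1/(\Gamma-2)$. For $\gamma=\Gamma^{-C}$ with $C$ large, this forces $\operatorname{Corr}_m(\theta',\theta)\ge1-3/\Gamma$. ∎

### B.3 Proof of Theorem 5.3

The lower bound follows from Theorem 5.1. For the upper bound, monotonicity of $W$ gives $N(\Gamma m)\le\Gamma^2N(M)$ whenever $m\le M\le\Gamma m$. It therefore suffices to show that $n=\lceil\Gamma^CN(M)\rceil$ samples are enough for each $M\in[\Gamma m,K]$.

We use the classical net argument [17]. Keep the first $M$ coordinates, and maximize the likelihood over a grid of phases with spacing at most $1/(100\Gamma\sqrt n)$. The logarithm of the grid size is $\lesssim M$. Replacing $\theta$ by its nearest grid point changes the law of the data by at most $1/100$ in total variation, and changes correlations by at most $1/100$.

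Suppose then that $\theta$ is a grid point. Another grid point $\theta'$ has at least as large a likelihood with probability at most $\exp(-nH^2(P_\theta,P_{\theta'})/2)$. Since $nW(M)/M\ge\Gamma^CM$, Lemma 5.2 and a union bound show that the maximizer has correlation at least $1-3/\Gamma$ with probability at least $9/10$. ∎

## C Proofs for Section 6

### C.1 Proof of Theorem 6.1

Fix $x\in(0,1]$ and an integer $J$. Put $M=\lfloor K^x\rfloor$, $\ell=\log K$, $h=x/J$ and $\omega=h\max\alpha$. Error terms may depend on $\alpha$, $x$ and $J$.

**Step 1: the covariance.** For $|t|\le\pi$,
$$G(t):=\sum_{k\le M}r_k^2\cos kt=\ell\,A\Big(\min\Big\{x,\frac{\log_+(1/|t|)}{\ell}\Big\}\Big)+O(1).\tag{10}$$
Indeed, replacing the cosine by $1$ for $k\le1/|t|$ costs $O(1)$, and the resulting sum is within $O(1)$ of the corresponding integral. The remaining terms sum to $O(1)$ by Abel summation, since their coefficients have size and total variation $O(|t|)$, while partial sums of $\cos kt$ are $O(1/|t|)$.

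The process $\Delta$ in (1) has covariance $G(t-t')-G(t)-G(t')+G(0)$.

**Step 2: comparison with a tree.** Choose $B=K^h+O(1)$ with $B\equiv3\pmod4$. Divide $[-\pi,\pi)$ recursively into $B$ equal arcs, for $J$ levels. At every level, $0$ is the center of an arc. Give each arc of level $i$ an independent $\mathcal N(0,\ell a_i)$ variable, where $a_i=A(ih)-A((i-1)h)$. Let $\tilde X(t)$ be the sum of the variables of the arcs containing $t$, and put $\tilde\Delta(t)=\tilde X(t)-\tilde X(0)$.

If $t,t'$ share an arc down to level $j$ and no further, the covariance of $\tilde X$ is $\ell A(jh)$. By (10),
$$G(t-t')\ge\ell A(jh)-O(1).$$
If $j=J$, or if the distance between the points is at least $B^{-j-1}$, we also have
$$G(t-t')\le\ell A(jh)+\omega\ell+O(1).$$
The latter condition holds whenever $t'=0$. It also holds for any two points of the set $\mathcal C$ obtained by keeping, at every level, only the even-numbered children among $1,\dots,B$. This set contains the central leaf. Lemma 2.2, applied once on the circle and once on $\mathcal C$, gives
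$$K^{-2\omega-o(1)}\,\mathbb E[1/\tilde S]\le W(M)\le K^{\omega+o(1)}\,\mathbb E[1/\tilde S^{\mathcal C}].\tag{11}$$
Here $\tilde S$ and $\tilde S^{\mathcal C}$ denote $S_{\tilde\Delta}$ on the circle and on $\mathcal C$.

Let $g_i$ be the variable of the central arc at level $i$. Grouping points by the last level $j$ that they share with $0$ gives
$$B^J\tilde S=\sum_{j=0}^Je^{U_j}Z_j,\qquad U_j=\sum_{i>j}\big(\log B-g_i-\ell a_i/2\big).$$
Here $Z_j$ is $B^j$ times the integral, over the $j$-th group, of $\exp\sum_{i>j}(g_i(t)-\ell a_i/2)$, where $g_i(t)$ is the level-$i$ variable at $t$. The $Z_j$ and $g_i$ are mutually independent, $\mathbb EZ_j\le1$, and $Z_J=1$. The same decomposition holds on $\mathcal C$, with variables $Z_j^{\mathcal C}$.

**Step 3: the concave majorant.** Let $\alpha_1\ge\dots\ge\alpha_J$ be the slopes of the least concave majorant of the points $(ih,A(ih))$, $0\le i\le J$. Call a maximal run of equal slopes a block. Over a block, $\sum a_i=h\sum\alpha_i$. Over any terminal segment of a block, $\sum a_i\ge h\sum\alpha_i$.

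Put $q_i=\min\{1,(1/\alpha_i-1/2)_+\}$. This sequence is nondecreasing and constant on blocks. Checking the three ranges of $\alpha_i$ gives
$$\kappa(\alpha_i)=q_i-\frac{\alpha_iq_i(1+q_i)}2=\frac{\alpha_iq_i^2}2+\big(1-(q_i+\tfrac12)\alpha_i\big)_+ .\tag{12}$$
Write $\kappa_J=h\sum_i\kappa(\alpha_i)$.

**Step 4: lower bound.** Conditional Jensen gives $\mathbb E[1/(B^J\tilde S)]\ge\mathbb E[1/\sum_je^{U_j}]$. The event that $g_i\ge q_i\ell a_i$ for all $i$ has probability $K^{-h\sum_i\alpha_iq_i^2/2-o(1)}$. On this event, Step 3 shows that for every $j$,
$$U_j\le\ell h\sum_i\big(1-(q_i+\tfrac12)\alpha_i\big)_++o(\ell).$$
By (12), $\mathbb E[1/\tilde S]\ge K^{x-\kappa_J-o(1)}$.

**Step 5: upper bound.** Put $q_0=0$, $q_{J+1}=1$ and $\lambda_j=q_{j+1}-q_j$. These weights are nonnegative and sum to one. We bound the sum in the denominator below by a weighted geometric mean, as is done for Gaussian mixture densities in [12]. Since $\sum_{j<i}\lambda_j=q_i$, independence and (12) give
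$$\mathbb E\frac1{B^J\tilde S^{\mathcal C}}\le\mathbb Ee^{-\sum_j\lambda_jU_j}\prod_j\mathbb E(Z_j^{\mathcal C})^{-\lambda_j}=K^{-\kappa_J+o(1)}\prod_j\mathbb E(Z_j^{\mathcal C})^{-\lambda_j}.$$

By Jensen's inequality, it remains to show that $\mathbb E[1/Z_j^{\mathcal C}]\le K^{o(1)}$ when $j<J$ and $\lambda_j>0$. For such $j$, the majorant touches $A$ at $jh$, and $\alpha_{j+1}<2$. Hence
$$A(lh)-A(jh)<2(l-j)h\qquad(j<l\le J).\tag{13}$$

The central arc of level $j$ has $(B-3)/2$ retained noncentral children. Divide them into $\lceil\ell^2\rceil$ equal groups, discarding any remainder. Within one group, call a retained arc of level $l$ *heavy* if $g_i(t)\ge\ell a_i$ on it for all $j<i\le l$. The expected number of heavy arcs at level $l$ is
$$K^{(l-j)h-(A(lh)-A(jh))/2+o(1)},$$
which tends to infinity by (13). Each count is binomial given the previous level. By Chebyshev's inequality and induction on $l$, all counts are asymptotic to their expectations in probability.

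Each heavy leaf contributes at least $B^{j-J}K^{(A(Jh)-A(jh))/2}$ to $Z_j^{\mathcal C}$. So one group contributes at least $K^{-o(1)}$ with probability at least $1/2$. The groups are independent, so $Z_j^{\mathcal C}\ge K^{-o(1)}$ except with probability $2^{-\ell^2}$. Jensen's inequality gives $\mathbb E(Z_j^{\mathcal C})^{-2}\le K^{O(1)}$, so the exceptional event is negligible by Cauchy–Schwarz. Thus $\mathbb E[1/\tilde S^{\mathcal C}]\le K^{x-\kappa_J+o(1)}$.

**Step 6: passing to the limit.** As $J\to\infty$, we have $\omega\to0$, and the discrete majorants converge uniformly to $\hat A_x$. By concavity, their derivatives converge almost everywhere. Since $\kappa$ is bounded and continuous, $\kappa_J\to\psi(x)-x$. Together with (11), this gives
$$\frac{\log W(\lfloor K^x\rfloor)}{\log K}\longrightarrow2x-\psi(x).$$
This also holds at $x=0$, where $W(1)$ does not depend on $K$. The same concavity argument, after rescaling $[0,x]$ to $[0,1]$, shows that $\psi$ is continuous. The left side is monotone in $x$, so the convergence is uniform. Finally, $N(M)=M^2/W(M)$. ∎

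### C.2 Proofs of Corollaries 6.2 and 6.3

Corollary 6.2 follows by inserting Theorem 6.1 into Theorems 5.3 and 4.3. Relative error at most $1/2$ in every coefficient implies correlation at least $1/2$. If $\alpha$ is nonincreasing, then $\hat A_x=A$ and $\psi$ is increasing, so the two exponents agree.

For Corollary 6.3, Lemma 3.4 shows that $N(M)$ is largest over the class when $r_k^2=\alpha/k$ for all $k$. For these magnitudes, $\psi(x)=(1+\kappa(\alpha))x$. Theorem 4.3 gives the upper bound uniformly over the class, and Theorem 5.1 with $m=K$ gives the lower bound. ∎
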